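# How Large a Crowd? Second-Order Analysis of the Monitoring Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cheating player with superior observations hides among $M$ regular players, acts on $n$ symbols, and loses its reward if a monitor names it. Inovan and Telatar found the linear growth rate of the minimax reward for $M=\lfloor e^{nK}\rfloor$ and left sub-exponential $M$ open. We determine the reward to within $O(\log n)$ for all but finitely many $K$ in the range of the trade-off, and we show that an online policy attains it. For sub-exponential $M$ we determine the reward through its term of order $\sqrt{n\log n}$. The coefficient of this term has a phase transition at $M=n^{1/2+o(1)}$. Above the transition, a randomized version of the empirical divergence rule is second-order optimal, while the deterministic rule can be strictly worse.**

***Index Terms*—Monitoring Problem, Second-Order Asymptotics, Dispersion, Phase Transition.**

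## I. The Monitoring Problem

Suppose that $M+1$ players act on a state sequence $\underline X=(X_1,\dots,X_n)$, drawn i.i.d. from $V_X$. One of them is cheating, and its index $H$ is uniformly distributed. The cheater receives $\underline Z$ through a memoryless channel $V_{Z|X}$ and chooses its actions $\underline Y$ as a randomized function of $\underline Z$. These actions are worth $\mathbf R=\sum_i R(X_i,Y_i)$. We take $R\ge0$, so that being caught is never desirable.

A monitor sees $\underline X$, and it sees each player's actions through a memoryless channel $W$ with output $\underline U$. We call $(\underline X,\underline U)$ the *record* of that player. The regular players apply a fixed reward-maximizing rule to their own observations, letter by letter. Given $\underline X$, their outputs are thus independent with a common law $Q^{\otimes n}(\cdot|\underline X)$. From the records, the monitor forms a possibly randomized guess $\hat H$.

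This is the product regime of Inovan and Telatar [1], where $U$ is written $\tilde Y$. Alphabets are finite, $V_X$ and $V_Z$ are positive, and logarithms are natural.

**Definition 1.** *For $M\ge1$, the minimax reward is*
$$v_n(M)=\min_{\text{rules}}\ \max_{\text{policies}}\ \mathbb E\big[\mathbb 1\{\hat H\ne H\}\,\mathbf R\big].\tag{1}$$

The minimum and the maximum commute [1, Prop. 1].

An action $y$ is *admissible* at $z$ if $Q(U|X)>0$ almost surely given $Z=z$ and $Y=y$. We assume that each $z$ has such an action, since otherwise the divergence below is always infinite. A *letter policy* is a kernel $\pi(y|z)$ that uses only admissible actions. It induces a channel $P_\pi$ from $X$ to $U$, a reward $r(\pi)=\mathbb E_\pi R(X,Y)$, and a divergence $D(\pi)=D(P_\pi\|Q|V_X)$. Put
$$C(K)=\max\{r(\pi):D(\pi)\le K\},\tag{2}$$
and let $\Pi_K$ be the set of maximizers. Let $K_\circ=\min_\pi D(\pi)$, and let $K^*$ be the least $K$ at which $C$ is maximal. We assume $K_\circ<K^*$, so that there is a trade-off. The case $K_\circ=0$ means that the cheater can imitate a regular player, as happens when the regular observation is a degraded version of $Z$.

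The main theorem of [1] reads
$$\limsup_{n\to\infty}\tfrac1n\,v_n(\lfloor e^{nK}\rfloor)=C(K).\tag{3}$$
That paper lists sub-exponential $M$ and online policies among its future directions. Our contributions, collected in Theorem 1, are the following.

- For all but finitely many $K\in(K_\circ,K^*)$, we replace (3) by a formula for $v_n$ with remainder $O(\log n)$. An online policy attains it (Proposition 8).
- We give the coefficient of $\sqrt{n\log n}$ in single-letter form for polynomial, intermediate and exponential $M$ (Propositions 6 and 7).
- We show that with fewer than $c\sqrt{n/\log n}$ regular players the cheater earns at most $\frac M{M+1}nC(0)+O(1)$ (Proposition 9).
- We show that the decision rule of [1] can be strictly suboptimal at second order (Proposition 10), and that a simple randomization removes the loss.

## II. Related Works

To our knowledge, (3) is the sharpest earlier result on this game. Its decision rule descends from Hoeffding's test [2]. Second-order results are known for that test [3] and for outlier testing [4], where the anomalous law is fixed and no reward is at stake. Strategic opponents appear in [5] and [6], with the error probability as the criterion. A square-root relation between gain and divergence, like the one in Proposition 4(ii), is proved for stealthy insiders in [7]. The divergence budget there is prescribed, whereas here the risk of detection is chosen by the cheater.

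Several of our tools have precedents. The conditional variance in Definition 3 is an analogue of channel dispersion, and the balance between backing off and losing everything also arises for retransmission schemes [8]. Our randomized rule is modelled on stochastic likelihood decoders [9], [10], and its analysis uses a bound of Agrawal [11]. Proposition 3 is close in spirit to the privacy blanket of [12]. The two branches of (14) resemble the detection boundaries for sparse heteroscedastic mixtures [13].

## III. Finite Length Bounds

For a given decision rule, let $a(\underline x,\underline u)$ be the probability that the cheater is named when its record is $(\underline x,\underline u)$. This function does not depend on the cheater's policy, and the payoff is $\mathbb E[(1-a)\mathbf R]$.

**Proposition 1.** *(i) For every rule and every $\underline x$,*
$$\sum_{\underline u}Q^{\otimes n}(\underline u|\underline x)\,a(\underline x,\underline u)=\frac1{M+1}.\tag{4}$$
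*Hence, if the law of the cheater's record restricted to an event $\mathcal E$ is at most $L\,(V_XQ)^{\otimes n}$, then $\mathbb E[a\mathbb 1_{\mathcal E}]\le L/(M+1)$.*

*(ii) The quantity $\frac{M+1}{M}v_n(M)$ is nondecreasing in $M$.*

*Proof.* See Appendix A. □

For a record in which $(x,u)$ occurs $N_{xu}$ times, put $N_x=\sum_uN_{xu}$ and define the metric
$$g=\sum_{x,u}N_{xu}\log\frac{N_{xu}}{N_x\,Q(u|x)}.\tag{5}$$
Let $\hat P_X$ and $\hat P$ be the type and the conditional type of the record. For any channel $P$ under which the record is possible,
$$g=\sum_i\log\frac{P(u_i|x_i)}{Q(u_i|x_i)}+nD(\hat P\|P|\hat P_X).\tag{6}$$

**Definition 2.** *The* hard rule *names a player with the largest metric. The* soft rule *names each player with probability proportional to $e^{g}$. It names a player with $g=\infty$ with certainty.*

The hard rule is the empirical divergence rule of [1]. Both rules require knowledge of $Q$ only. Let $d=|\mathcal X||\mathcal U|$.

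**Proposition 2.** *Under the soft rule, for every $L\ge1$,*
$$a\ \ge\ \big(1-eML^de^{-L}\big)\frac{e^g}{e^g+e^L}.\tag{7}$$
*If $\log M=O(n)$, then under either rule*
$$g\ge\log M+(d+2)\log n\quad\Longrightarrow\quad a\ge1-O(1/n).\tag{8}$$

*Proof.* See Appendix B. □

The soft rule thus names the cheater with probability at least about $\min\{1,e^g/M\}$. By imitating on a small fraction of the positions, the cheater can prevent any rule from doing much better.

**Proposition 3.** *Let $P_{\pi_0}=Q$. Suppose that the cheater orders the positions uniformly at random and applies $\pi_0$ independently on the first $m$. On the others it uses any policy that depends only on its observations there. Let $g'$ be the metric of this second part of the record, and let $\mathcal E$ be an event determined by the observations and actions in it. Then, for every rule,*
$$\mathbb E[a\mathbb 1_{\mathcal E}]\le\mathbb E\Big[\mathbb 1_{\mathcal E}\min\big\{1,\ A(n/m)^{d/2}e^{g'}/M\big\}\Big]+Ae^{-m/A},\tag{9}$$
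*where $A$ depends only on $V_X$ and $Q$.*

*Proof.* See Appendix C. □

## IV. Second-Order Asymptotics

Let $\Omega$ be the set of pairs $(x,u)$ that some letter policy can produce. A *score* is a real function on $\Omega$. Scores will serve as dual variables for (2).

For $K\in(K_\circ,K^*)$, let $\lambda(K)$ be the left derivative of $C$. Take $P_K=P_\pi$ for some $\pi\in\Pi_K$, and put
$$s_K=\lambda(K)\big(\log(P_K/Q)-K\big).\tag{10}$$

When $K_\circ=0$, let $\mathcal L$ be the space of scores with $\sum_uQ(u|x)s(x,u)=0$ for all $x$. We give it the inner product $\langle s,s'\rangle=\mathbb E_{V_XQ}[ss']$. The score $h_\pi=P_\pi/Q-1$ lies in $\mathcal L$, and $\mathbb E_\pi s=\langle s,h_\pi\rangle$ for $s\in\mathcal L$. Put
$$\mathcal S=\{s\in\mathcal L:\ r(\pi)\le C(0)+\mathbb E_\pi s\ \text{ for all }\pi\}.\tag{11}$$
This polyhedron is nonempty by linear programming duality, and it excludes $0$ because $K^*>0$. Let $s_0$ be its element of least norm, and let $P_0=Q$.

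We write $K_n=(\log M)/n$ and distinguish two regimes.

- **(P)** *Polynomial growth:* $K_\circ=0$, $C(0)>0$, and $\log M/\log n\to\alpha\in[0,\infty)$.
- **(S)** *Superpolynomial growth:* $\log M/\log n\to\infty$ and $K_n\to K$. Either $K=K_\circ=0$ and $C(0)>0$, or $K\in(K_\circ,K^*)$. If $K>0$ and $C$ has a corner at $K$, we also require $K_n\le K$, which holds for $M=\lfloor e^{nK}\rfloor$.

Nothing is lost by taking $K_\circ=0$ when $M$ is sub-exponential, because otherwise $v_n(M)=O(1)$ (Appendix F).

**Proposition 4.** *(i) For $K\in(K_\circ,K^*)$, the channel $P_K$ is unique and positive on $\Omega$. Every $\pi\in\Pi_K$ has $\mathbb E_\pi s_K=0$, and*
$$r(\pi)\le C(K)+\mathbb E_\pi s_K\quad\text{for all }\pi.\tag{12}$$

*(ii) If $K_\circ=0$, then as $K\downarrow0$ we have $s_K\to s_0$, $\lambda(K)\sim\|s_0\|/\sqrt{2K}$, and $C(K)-C(0)\sim\|s_0\|\sqrt{2K}$.*

*(iii) Let $K_n\to K$ as in (S). Then $s_{K_n}\to s_K$, $\lambda(K_n)\asymp K_n^{-1/2}$, and every element of $\Pi_K$ is a limit of elements of $\Pi_{K_n}$.*

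*Proof.* See Appendix D. □

The second-order term is governed by the part of a score that the cheater can neither observe nor control.

**Definition 3.** *The* dispersion *of a score is given by*
$$w_\pi(s)=\mathbb E_\pi\operatorname{Var}\big(s(X,U)\mid Z,Y\big),\qquad\tau_K(s)=\min_{\pi\in\Pi_K}\sqrt{w_\pi(s)}.\tag{13}$$
*We abbreviate $\tau_K(s_K)$ to $\tau_K$. For $\alpha>1/2$ and $0\le\tau\le\sigma$, let*
$$G_\alpha(\sigma,\tau)=\min_{0\le t\le1}\Big\{\sigma\sqrt{2\alpha-1+t^2}-t\tau\Big\}=\begin{cases}\sqrt{(2\alpha-1)(\sigma^2-\tau^2)},&2\alpha\tau^2\le\sigma^2,\\ \sigma\sqrt{2\alpha}-\tau,&2\alpha\tau^2\ge\sigma^2.\end{cases}\tag{14}$$
*Set $\gamma(\alpha)=0$ for $\alpha\le1/2$, and otherwise*
$$\gamma(\alpha)=\min_{s\in\mathcal S}G_\alpha\big(\|s\|,\tau_0(s)\big).\tag{15}$$

*Remark:* Formula (14) has a simple reading. Detection costs order $n$ and a fluctuation is worth order $\sqrt n$, so the cheater accepts a risk of about $n^{-1/2}$. Noise lifts its score by $t\tau\sqrt{n\log n}$ with probability about $n^{-t^2/2}$. It can then afford to be one among $n^{(1-t^2)/2}$ equally suspicious players.

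The next proposition converts the minimum over scores into a policy.

**Proposition 5.** *Let $K_\circ=0$. The function $\gamma$ is continuous, and it is positive for $\alpha>1/2$. For such $\alpha$ there are $\pi_0\in\Pi_0$, $\mu\in\mathcal L$ and a direction $\Delta$ with the following properties. For small $\theta>0$, $\pi_0+\theta\Delta$ is a letter policy with $h_{\pi_0+\theta\Delta}=\theta\mu$ and reward at least $C(0)+\theta\gamma(\alpha)$. Moreover,*
$$\langle\mu,s\rangle+t\sqrt{w_{\pi_0}(s)}\le\|s\|\sqrt{2\alpha-1+t^2}\qquad(s\in\mathcal L,\ 0\le t\le1).\tag{16}$$

*Proof.* See Appendix E. □

**Proposition 6.** *Against the soft rule, no policy earns more than*
$$nC(0)+(\gamma(\alpha)+o(1))\sqrt{n\log n}\quad\text{in regime (P) with }\alpha>1/2,\tag{17}$$
$$nC(K_n)-(\tau_K+o(1))\sqrt{n\log n}\quad\text{in regime (S)}.\tag{18}$$

*Proof.* See Appendix F. □

**Proposition 7.** *In the same two cases, some policy earns (17) or (18), respectively, against every rule.*

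*Proof.* See Appendix G. □

More can be said at both ends of the range of $M$. Call $K\in(K_\circ,K^*)$ *generic* if $C(K)$ is not the reward of a deterministic letter policy. Since $C$ is strictly increasing there, at most $|\mathcal Y|^{|\mathcal Z|}$ values are not generic. Let $\bar\Phi$ be the standard normal upper tail. For $\tau_K>0$ and large $n$, put
$$t_n=\sqrt{\log\frac{nC(K)^2}{2\pi\tau_K^2}},\qquad\Gamma_n=\tau_Kt_n\sqrt n+nC(K)\bar\Phi(t_n).\tag{19}$$
Put $\Gamma_n=0$ if $\tau_K=0$. A policy is *online* if $Y_i$ depends only on $Z_1,\dots,Z_i$ and private randomness.

**Proposition 8.** *Let $K$ be generic and $M=\lfloor e^{nK}\rfloor$. Against either the hard or the soft rule, no policy earns more than $nC(K)-\Gamma_n+O(\log n)$. Some online policy earns at least $nC(K)-\Gamma_n-O(\log n)$ against every rule.*

*Proof.* See Appendix H. □

**Proposition 9.** *Let $K_\circ=0$ and $C(0)>0$. There is $c>0$ such that, uniformly in $1\le M\le c\sqrt{n/\log n}$,*
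$$v_n(M)\le\tfrac M{M+1}\,nC(0)+O(1).\tag{20}$$
*For every $M$, we have $v_n(M)\ge\frac M{M+1}nC(0)-O(\sqrt n)$. If $0$ is an interior point of $\{h_\pi\}$ in $\mathcal L$, this $O(\sqrt n)$ can be replaced by $O(1)$.*

*Proof.* See Appendix I. □

Together these results give the main theorem.

**Theorem 1.** *(a) In regime (P),*
$$v_n(M)=\tfrac M{M+1}\,nC(0)+(\gamma(\alpha)+o(1))\sqrt{n\log n},\tag{21}$$
*and $\gamma(\alpha)>0$ if and only if $\alpha>1/2$.*

*(b) In regime (S),*
$$v_n(M)=nC\Big(\frac{\log M}n\Big)-(\tau_K+o(1))\sqrt{n\log n}.\tag{22}$$

*(c) For generic $K$, whether or not the cheater is restricted to online policies,*
$$v_n(\lfloor e^{nK}\rfloor)=nC(K)-\Gamma_n+O(\log n).\tag{23}$$

*Proof.* Propositions 6 and 7 give (b). They also give (a) for $\alpha>1/2$, where $n/M=o(\sqrt n)$. For $\alpha\le1/2$, the lower bound is in Proposition 9. For the upper bound, use Proposition 1(ii) to compare with $M'=\lceil n^{\alpha'}\rceil$, and let $\alpha'\downarrow1/2$ using Proposition 5. Part (c) is Proposition 8. □

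## V. The Coin Guessing Game

We return to the example of [1]. The state is a fair bit and $R=\mathbb 1\{X=Y\}$. The cheater, the regular players and the monitor use binary symmetric channels with crossover probabilities $p_c<p_r<1/2$ and $p_m<1/2$. Put $q=p_r*p_m$ and $q_c=p_c*p_m$, where $*$ is binary convolution.

Every letter policy satisfies $r(\pi)=1-p_r+\mathbb E_\pi s_0$ with
$$s_0(x,u)=\frac{q-\mathbb 1\{u\ne x\}}{1-2p_m}.$$
The map $\pi\mapsto h_\pi$ is injective and its image contains a neighborhood of $0$, so $\mathcal S=\{s_0\}$. Every $K\in(0,K^*)$ is generic, and $s_K$ differs from $s_0$ by a constant. Thus, for all $K\in[0,K^*)$,
$$\sigma:=\|s_0\|=\frac{\sqrt{q(1-q)}}{1-2p_m},\qquad\tau:=\tau_K=\frac{\sqrt{q_c(1-q_c)}}{1-2p_m},$$
and $\gamma(\alpha)=G_\alpha(\sigma,\tau)$ for $\alpha>1/2$. For $p_c=0.1$, $p_r=0.2$ and $p_m=0$, Theorem 1 gives the following values.

| Number of regular players | $v_n(M)$, up to $o(\sqrt{n\log n})$ |
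|---|---|
| $M\le n^{1/2+o(1)}$ | $0.8\,nM/(M+1)$ |
| $M=n^\alpha$, $1/2<\alpha\le8/9$ | $0.8\,n+\sqrt{0.07(2\alpha-1)\,n\log n}$ |
| $M=n^\alpha$, $\alpha\ge8/9$ | $0.8\,n+(0.4\sqrt{2\alpha}-0.3)\sqrt{n\log n}$ |
| Regime (S) | $nC(K_n)-0.3\sqrt{n\log n}$ |

The hard rule is suboptimal throughout the interior of the second row.

**Proposition 10.** *In the coin guessing game with $\log M/\log n\to\alpha\in(1/2,\infty)$, the cheater can earn $nC(0)+(\sigma\sqrt{2\alpha}-\tau-o(1))\sqrt{n\log n}$ against the hard rule. This coefficient exceeds $\gamma(\alpha)$ whenever $2\alpha\tau^2<\sigma^2$.*

*Proof.* See Appendix J. □

## VI. Conclusion

We have found the second-order term of the minimax reward for crowds from constant to exponential size. A gain of order $\sqrt{n\log n}$ first appears when the crowd exceeds $n^{1/2+o(1)}$. In superpolynomial crowds the cheater stays $\tau_K\sqrt{n\log n}$ below the first-order curve.

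We have not treated the endpoints $K=K^*$ and $K=K_\circ>0$. The finer behaviour near $M=\sqrt n$ and the coefficient of $\log n$ in (23) remain open. So does the question from [1] about a cheater with limited randomness.

## Appendix

Throughout, $\epsilon=\sqrt{(\log n)/n}$, so that $n\epsilon=\sqrt{n\log n}$. The letters $A,B,c$ denote positive constants that may change between uses. "With high probability" (w.h.p.) means with probability $1-O(1/n)$. The complement of such an event affects a payoff by $O(1)$.

Let $T$ be a sum of at most $n$ independent, centered, uniformly bounded variables, with $\operatorname{Var}T=n\omega^2$. If $\omega\to\omega_0$, Bernstein's inequality gives, for fixed $t\ge0$, fixed $\eta>0$ and large $n$,
$$\Pr\big(T\ge(t\omega_0+\eta)n\epsilon\big)\le n^{-t^2/2}.\tag{24}$$
If $\omega$ is bounded away from zero, Cramér's moderate deviation theorem [14, Prop. 4.6] gives, uniformly in $0\le t\le cn^{1/6}$,
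$$\Pr(T\ge t\omega\sqrt n)=\bar\Phi(t)\big(1+O((1+t^3)/\sqrt n)\big).\tag{25}$$

### A. Proof of Proposition 1

If the cheater's output also had law $Q^{\otimes n}(\cdot|\underline x)$, then $H$ would be independent of the monitor's data. This gives (4), and the rest of (i) follows by summation.

For (ii), take an optimal rule for $M'>M$. Place the $M+1$ players in uniformly random distinct seats among $M'+1$. Fill the other seats with simulated regular records and apply the rule. If it names a simulated player, name a uniformly random real player instead.

Condition on the cheater's variables and on the rule naming a seat other than the cheater's. By symmetry, that seat is real with probability $M/M'$. The payoff of every policy is therefore its payoff in the larger game multiplied by
$$\frac M{M'}+\Big(1-\frac M{M'}\Big)\frac M{M+1}=\frac M{M+1}\cdot\frac{M'+1}{M'}.$$

### B. Proof of Proposition 2

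Agrawal [11, Thm. I.3] shows that the type $\hat P$ of $N$ independent samples from a law $P$ on $k$ letters satisfies $\mathbb Ee^{\theta ND(\hat P\|P)}\le(1-\theta)^{-(k-1)}$ for $0\le\theta<1$. Applying this for each $x$, a regular player has $\mathbb E[e^{\theta g}|\underline X]\le(1-\theta)^{-d}$.

Let $\Sigma=\sum_je^{g_j}$, summed over the regular players. Take $\theta=1-1/L$. Since $\Sigma^\theta\le\sum_je^{\theta g_j}$, Markov's inequality gives
$$\Pr(\Sigma>e^L\mid\underline X)\le eML^de^{-L}.$$
This proves (7). Taking $L=\log M+(d+1)\log n$ proves (8) for both rules.

### C. Proof of Proposition 3

The law of the record restricted to $\mathcal E$ is permutation invariant. We may therefore average $a$ over permutations, which preserves (4) and makes $a$ a function of the count table $N$. Let $\mathsf Q(N)$ be the probability of $N$ for a regular player, given the row sums $N_x$. If all entries of $N$ on $\Omega$ are positive, Stirling's formula gives
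$$\mathsf Q(N)\asymp e^{-g(N)}\prod_xN_x^{1/2}\prod_{(x,u)\in\Omega}N_{xu}^{-1/2}.$$

Write $N=N'+N''$, where $N''$ counts the $m$ imitated positions. Then $N''$ is independent of $(N',\mathcal E)$, and given its row sums it has law $\mathsf Q$. Except with probability $Ae^{-m/A}$, all its entries on $\Omega$ are at least $cm$. The log-sum inequality gives $g(N)\le g'+g(N'')$, so for such $N''$,
$$\mathsf Q(N'')\le A(n/m)^{d/2}e^{g'}\,\mathsf Q(N'+N'').$$
Fix $N'$ and the row sums of $N''$. Multiply by $a(N'+N'')$, sum over $N''$, and use (4). Together with $a\le1$, this gives (9).

### D. Proof of Proposition 4

The function $r$ is affine, and $D$ is convex and continuous on a polytope. Hence $C$ is concave, continuous, and strictly increasing on $[K_\circ,K^*]$.

(i) Strict monotonicity gives $D=K$ on $\Pi_K$. Strict convexity of the divergence in $P_\pi$ then makes $P_K$ unique. With $\lambda=\lambda(K)>0$,
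$$r(\pi)\le C(D(\pi))\le C(K)+\lambda(D(\pi)-K),$$
so each $\pi_K\in\Pi_K$ maximizes $r-\lambda D$. If $P_K$ vanished somewhere on $\Omega$, the derivative of $D$ from $\pi_K$ toward the uniform admissible policy would be $-\infty$. This contradicts maximality. Now $\mathbb E_{\pi_K}s_K=0$ follows from $D(\pi_K)=K$, and differentiating $r-\lambda D$ from $\pi_K$ toward $\pi$ gives (12).

(ii) Let $h=P_K/Q-1$. Then $h\to0$ and $\|h\|^2\sim2K$. Apply (12) to a policy in $\Pi_0$, and (11) to a policy in $\Pi_K$. This gives
$$(1+o(1))\lambda\|h\|^2=\lambda\big(K+D(Q\|P_K|V_X)\big)\le C(K)-C(0)\le\|s_0\|\,\|h\|.$$
Thus $\lambda\|h\|\le\|s_0\|+o(1)$, and $s_K=\lambda h+o(1)$. By (12), every limit point of $s_K$ lies in $\mathcal S$. Its norm is at most $\|s_0\|$, so it equals $s_0$. Hence $\lambda\|h\|\to\|s_0\|$, and both asymptotic relations follow.

(iii) Limit points of policies in $\Pi_{K_n}$ lie in $\Pi_K$, so $P_{K_n}\to P_K$. If $K>0$, the condition in (S) gives $\lambda(K_n)\to\lambda(K)$. If $K=0$, use (ii). This proves the first two claims.

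Hoffman's bound [15] states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. The constant depends only on the constraint matrix. Since $\Pi_K=\{\pi:P_\pi=P_K,\ r(\pi)\ge C(K)\}$,
$$\operatorname{dist}(\pi,\Pi_K)\le A\big(|P_\pi-P_K|+(C(K)-r(\pi))^+\big),\tag{26}$$
with $A$ independent of $K$. Applying (26) at $K_n$ proves the last claim.

### E. Proof of Proposition 5

For $\pi\in\Pi_0$ and $s\in\mathcal L$, the law of total variance gives $w_\pi(s)\le\|s\|^2$. From (14),
$$(\sqrt{2\alpha}-1)\sigma\le G_\alpha\le\sigma\sqrt{2\alpha-1},\qquad|G_\alpha-G_{\alpha'}|\le\sigma\sqrt{2|\alpha-\alpha'|}.$$
So the minimum in (15) is attained and positive, and $\gamma$ is continuous, including at $1/2$.

The key identity is
$$G_\alpha(\sigma,\tau)=\max_{1/(2\alpha)\le\kappa\le1}\sqrt{(2\alpha-1/\kappa)(\sigma^2-\kappa\tau^2)}.\tag{27}$$
Indeed, the radicand is concave in $\kappa$ and is maximized at $\kappa=\min\{1,\sigma/(\tau\sqrt{2\alpha})\}$, which gives the two branches of (14). For $\kappa\le1$, the quadratic form $\|s\|^2-\kappa w_\pi(s)$ is nonnegative. By (27),
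$$\nu_\pi(s):=G_\alpha\big(\|s\|,\sqrt{w_\pi(s)}\big)$$
is a maximum of seminorms, and hence a seminorm. It is quasi-concave in $\pi\in\Pi_0$, because it is a nonincreasing function of the affine quantity $w_\pi(s)$.

Sion's theorem [16] exchanges supremum and infimum for a continuous quasi-concave–convex function on two convex sets, one of which is compact. It gives $\pi_0\in\Pi_0$ with $\inf_{\mathcal S}\nu_{\pi_0}=\gamma(\alpha)$. The seminorm $\nu_{\pi_0}$ is the support function of the compact convex set
$$\{\mu\in\mathcal L:\langle\mu,s\rangle\le\nu_{\pi_0}(s)\text{ for all }s\in\mathcal L\}.$$
A second application gives $\mu$ in this set with $\inf_{s\in\mathcal S}\langle\mu,s\rangle=\gamma(\alpha)$. Membership in the set is exactly (16).

Finally, $\mathcal S$ is defined by $\langle s,h_{\pi_j}\rangle\ge r(\pi_j)-C(0)$, where $\pi_1,\pi_2,\dots$ are the deterministic letter policies. Linear programming duality gives $c_j\ge0$ with
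$$\sum_jc_jh_{\pi_j}=\mu,\qquad\sum_jc_j\big(r(\pi_j)-C(0)\big)=\gamma(\alpha).$$
Take $\Delta=\sum_jc_j(\pi_j-\pi_0)$.

### F. Proof of Proposition 6

*Reduction to fixed sequences.* This step applies to both rules. Let $K=\lim K_n$. W.h.p. the type of $\underline Z$ is within $\epsilon$ of $V_Z$ in each coordinate. Condition on such a $\underline z$ and on actions $\underline y$. Let $J$ be the conditional payoff, and let $\hat\pi$ be the conditional type of $\underline y$ given $\underline z$. The pairs $(X_i,U_i)$ are now independent. By Hoeffding's inequality, the following event $\mathcal T$ holds w.h.p.:
$$\text{the record has type }V_XP_{\hat\pi}+O(\epsilon),\qquad\mathbf R=nr(\hat\pi)+O(n\epsilon).$$

Suppose that $k\ge1$ actions are inadmissible. Then $g=\infty$ except with probability at most $(1-c)^k$. If $k>\sqrt n$, this gives $J=o(1)$. Otherwise, compute $\hat\pi$ after replacing these actions by admissible ones. The event $\mathcal T$ still holds w.h.p., and on it $g\ge n(D(\hat\pi)-o(1))$. By (8), either $J=O(1)$ or $D(\hat\pi)\le K+o(1)$. In the second case $J\le(1-c)nC(K)+o(n)$, which is below every bound we shall claim. We therefore assume that all actions are admissible. The same argument, with $k=0$ included, shows that $v_n(M)=O(1)$ if $K<K_\circ$.

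For a score $s$, let $\bar r(z,y)$ and $\bar s(z,y)$ be the conditional means of $R$ and $s$. Let $\psi(z)$ be the maximum of $\bar r(z,y)-\bar s(z,y)$ over admissible $y$. Put
$$S=\sum_is(X_i,U_i),\qquad\bar S=\sum_i\bar s(z_i,y_i),\qquad F=\sum_i\psi(z_i).$$
Then
$$J\le F+\bar S-\mathbb E[a\mathbf R\mid\underline z,\underline y].\tag{28}$$
By (11) and (12), $\mathbb E\psi(Z)$ equals $C(0)$ for $s\in\mathcal S$, and it equals $C(K')$ for $s=s_{K'}$. For the sequences $\underline z$ under consideration, $F=n\mathbb E\psi+O(n\epsilon)$.

*Choice of score.* In (P), fix $s\in\mathcal S$ and $t\in(0,1]$. Put $b=\|s\|\sqrt{2\alpha-1+t^2}$ and $\tau=\tau_0(s)$. In (S), take $s=s_{K_n}$, $t=1$, $b=0$ and $\tau=\tau_K$. For fixed $\eta>0$ and a large constant $B$, the following hold on $\mathcal T$.

1. If $S\ge(b+\eta)n\epsilon$, then $a\ge n^{-(1-t^2)/2-o(1)}$.
2. If $S\ge Bn\epsilon$, then $a\ge1-O(1/n)$.

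In (S), equation (6) gives $g\ge\log M+S/\lambda(K_n)$. Also $n\epsilon/\lambda(K_n)\asymp\sqrt{\log M\log n}$, which is of larger order than $\log n$. Both statements thus follow from (8).

In (P), fix $b'>0$ and apply (6) with $P\propto Qe^{\kappa\epsilon s}$ and $\kappa=b'/\|s\|^2$. If $\underline x$ has type $V_X+o(1)$, we get $g\ge\kappa\epsilon S-(\kappa^2\|s\|^2/2+o(1))\log n$. Hence
$$S\ge b'n\epsilon\quad\Longrightarrow\quad g\ge\Big(\frac{b'^2}{2\|s\|^2}-o(1)\Big)\log n.\tag{29}$$
Statement 1 follows from (7) with $L=\log M+\sqrt{\log n}$. Statement 2 follows from (8).

*The bound.* We claim that $J\le F+(b-t\tau+2\eta)n\epsilon$ for large $n$, uniformly in the sequences. If not, take violating sequences along which $\hat\pi\to\pi$.

Then $J\ge n(C(K)-o(1))$. So $r(\pi)\ge C(K)$, and the probability of escaping is bounded away from zero. On $\mathcal T$ we have $g/n\to D(\pi)$, so (8) forces $D(\pi)\le K$. Thus $\pi\in\Pi_K$ and $\liminf\operatorname{Var}(S)/n\ge\tau^2$.

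Statement 2 and Chebyshev's inequality force $\bar S\le O(n\epsilon)$, while (28) gives $\bar S\ge(b-t\tau+2\eta)n\epsilon$. Therefore, for some $\eta'>0$,
$$\Pr\big(S\ge(b+\eta)n\epsilon\big)\ge\Pr\big(S-\bar S\ge(t\tau-\eta)n\epsilon\big)\ge n^{-t^2/2+\eta'}.$$
Here we use Chebyshev's inequality if $t\tau<\eta$, and (25) otherwise. On $\mathcal T$ we have $\mathbf R\ge nC(K)/2$. By statement 1, the expectation in (28) is at least $n^{1/2+\eta'-o(1)}$. This exceeds every constant multiple of $n\epsilon$, which contradicts the assumed violation.

Now average over $\underline z$ and let $\eta\downarrow0$. In (P), also take the infimum over $s$ and $t$.

### G. Proof of Proposition 7

The cheater draws two candidate action sequences. The first uses a letter policy $\pi_n$ independently on all but $m=o(n)$ positions. Let $\mathcal E$ be the event that the joint type of observations and actions on those $n-m$ positions is within $(\log n)^{1/4}/\sqrt n=o(\epsilon)$ of $V_Z\pi_n$. Then $\Pr(\mathcal E)\to1$. The cheater plays the first candidate on $\mathcal E$ and the second otherwise.

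Let $\mathbf R_j$ and $a_j$ be the values of $\mathbf R$ and $a$ that candidate $j$ would produce. In both constructions below, $\operatorname{Var}\mathbf R_j=O(n)$ and $|\mathbb E\mathbf R_1-\mathbb E\mathbf R_2|=O(n\epsilon)$. By the Cauchy–Schwarz inequality, $\mathbb E\mathbf R=\mathbb E\mathbf R_1+o(n\epsilon)$. The payoff has the same expansion once we show, uniformly over rules, that
$$\mathbb E[a_1\mathbb 1_{\mathcal E}]+\mathbb E[a_2]=O(n^{-1/2}).\tag{30}$$

*Regime (S).* Take $m=0$. For fixed $b>0$, define $K'_n<K_n$ by $C(K'_n)=C(K_n)-b\epsilon$. By continuity, or by Proposition 4(ii) if $K=0$, this point exists for large $n$ and $K'_n\sim K_n$. Proposition 4(iii) applies to it. With $\lambda'=\lambda(K'_n)$, we have $\lambda'\log n=o(n\epsilon)$, and concavity gives $b\epsilon\le\lambda'(K_n-K'_n)$.

Choose $\pi_n\in\Pi_{K'_n}$ converging to a policy that attains $\tau_K$. Let $S'$ be the sum of $s_{K'_n}$ over the record. Under independent use of $\pi_n$, the record has density $e^{nK'_n+S'/\lambda'}$ with respect to a regular record. This is at most $M/n$ unless
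$$S'>bn\epsilon-\lambda'\log n=(b-o(1))n\epsilon.$$
By Proposition 1(i), it suffices to bound the probability of this event.

For the first candidate take $b=\tau_K+\eta$. Given observations and actions in $\mathcal E$, the sum $S'$ has mean $o(n\epsilon)$ and variance $n(\tau_K^2+o(1))$. By (24), the probability is at most $n^{-1/2}$. For the second candidate take $b$ to be a large constant, so that Hoeffding's inequality bounds the unconditional probability by $1/n$.

This proves (30). Since $\mathbb E\mathbf R_1=nC(K_n)-(\tau_K+\eta)n\epsilon$, letting $\eta\downarrow0$ gives (18).

*Regime (P).* Fix $\alpha'\in(1/2,\alpha)$, and take $\pi_0,\mu,\Delta$ from Proposition 5 for $\alpha'$. The second candidate uses $\pi_0$ everywhere, so $\mathbb Ea_2=1/(M+1)$. The first uses $\pi_0$ on $m=\lceil n/\log n\rceil$ random positions, as in Proposition 3, and $\pi_n=\pi_0+\epsilon\Delta$ on the others. Hence $\mathbb E\mathbf R_1\ge nC(0)+(\gamma(\alpha')-o(1))n\epsilon$.

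Condition on observations and actions in $\mathcal E$. Fix $s\in\mathcal L$ of norm one, and let $S'$ be its sum over the $n-m$ positions. This sum has mean $(\langle\mu,s\rangle+o(1))n\epsilon$ and variance $(w_{\pi_0}(s)+o(1))n$. By (16) and (24), for fixed $t\in[0,1]$,
$$\Pr\Big(S'>\big(\sqrt{2\alpha'-1+t^2}+\eta\big)n\epsilon\Big)\le n^{-t^2/2}.$$
W.h.p. this part of the record has type $V_XQ+O(\epsilon)$. Write its conditional type as $Q(1+\hat h)$, with $\hat h\in\mathcal L$. Then
$$S'=n\langle\hat h,s\rangle+o(n\epsilon),\qquad g'=\tfrac n2\|\hat h\|^2+o(\log n).$$
A union bound over a sufficiently fine finite net of the unit sphere gives, for every fixed $\eta>0$,
$$\Pr\Big(\mathcal E,\ g'>\big(\alpha'-\tfrac12+\tfrac{t^2}2+\eta\big)\log n\Big)=O(n^{-t^2/2}).\tag{31}$$

Choose $\eta$ with $2\eta<\alpha-\alpha'$ and $1/(2\eta)$ an integer. Split the expectation in (9) at the thresholds of (31) for $t^2/2=0,\eta,2\eta,\dots,1/2$. The range above the last threshold contributes $O(n^{-1/2})$. Since $(n/m)^{d/2}=n^{o(1)}$, each other range contributes at most $n^{-1/2+\alpha'-\alpha+2\eta+o(1)}$. This proves (30). Letting $\alpha'\uparrow\alpha$ gives (17).

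### H. Proof of Proposition 8

Write $C,\lambda,\tau$ for their values at $K$, and use the notation of Appendix F with $s=s_K$. Let $\varphi$ be the standard normal density. If $\tau>0$, then $\varphi(t_n)=\tau/(C\sqrt n)$. Consequently,
$$\Gamma_n=\min_{t\ge0}\{\tau t\sqrt n+nC\bar\Phi(t)\}=O(n\epsilon),\qquad\bar\Phi(t_n)=O(1/(n\epsilon)).$$

*Upper bound.* It suffices to prove $J\le F-\Gamma_n+O(\log n)$, so assume $J\ge F-\Gamma_n$. Then $r(\hat\pi)\ge C-O(\epsilon)$. Put $\delta=|P_{\hat\pi}-P_K|$ and $\omega^2=\operatorname{Var}(S)/n$. By (26),
$$\omega^2\ge\tau^2-O(\delta+\epsilon).$$
On $\mathcal T$, equation (6) and Pinsker's inequality give
$$\lambda(g-\log M)\ge S+cn\delta^2-O(\log n).$$
Put $\beta=A\log n-\bar S-cn\delta^2$ with $A$ large, and let $p=\Pr(S-\bar S\ge\beta)$. By (8), $a\ge1-O(1/n)$ on $\mathcal T\cap\{S-\bar S\ge\beta\}$. So (28) becomes
$$J\le F-\big[\beta+cn\delta^2+(1-O(\epsilon))nCp\big]+O(\log n).\tag{32}$$
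We must bound the bracket below by $\Gamma_n-O(\log n)$. Since $J\ge nC/2$, the probability $1-p$ is bounded away from zero. Chebyshev's inequality then gives $\beta\ge-B\sqrt n$.

Let $\tau=0$. If $\beta\ge0$, the bracket is nonnegative. If $\beta<0$, Cantelli's inequality gives $p\ge\beta^2/(\beta^2+n\omega^2)\ge c\beta^2/n$, so the bracket is at least $-O(1)$.

Let $\tau>0$. We may assume $\beta+cn\delta^2<\Gamma_n$. Then $\delta\to0$ and $\omega\ge\tau-O(\delta+\epsilon)\ge\tau/2$. If $\beta\le0$, then $p\ge1/3$ by (25), and we are done. Otherwise put $t=\beta/(\omega\sqrt n)=O(\sqrt{\log n})$. Then
$$\beta+cn\delta^2\ge\tau t\sqrt n-O\big((\delta+\epsilon)n\epsilon\big)+cn\delta^2\ge\tau t\sqrt n-O(\log n).$$
By (25), the bracket is at least
$$\tau t\sqrt n+(1-\zeta)nC\bar\Phi(t)-O(\log n),\qquad\zeta=A\epsilon\log n.$$
The minimizer $t'\ge0$ of this expression satisfies $\varphi(t')\asymp n^{-1/2}$, so $\bar\Phi(t')=O(1/(n\epsilon))$. Deleting $\zeta$ at $t'$ changes the expression by $O(\log n)$. The bound follows.

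*An online policy.* Let $\pi^*\in\Pi_K$ attain $\tau$. Since $\mathbb E_{\pi^*}(\bar r-\bar s)=C=\mathbb E\psi$, we have $\bar r=\psi+\bar s$ on the support of $\pi^*$. As $K$ is generic, $\pi^*$ uses two actions with different $\bar r$ at some $z$. These actions also have different $\bar s$. Moving mass between them gives policies $\pi_\theta$, affine in $\theta\in[-\theta_0,\theta_0]$, which have the support of $\pi^*$ and satisfy $\mathbb E_{\pi_\theta}s=\theta$.

Divide time into blocks. While at least $3B\log n$ positions remain, the next block is the first half of them, rounded up. What is left forms the last block. With $n_0=n$, the lengths $n_1,\dots,n_k$ satisfy
$$n_j\ge\max\{n_{j-1}/3,\ B\log n\},\qquad n_k\le3B\log n,\qquad2^k\le n.$$
Put $\xi_0=\tau t_n\sqrt n+A'\log n$, reading $\tau t_n$ as $0$ if $\tau=0$. In block $j$ use $\pi_{\theta_j}$ independently, where $\theta_j$ is $-\xi_{j-1}/n_j$ clipped to $[-\theta_0,\theta_0]$. At the end of the block, set
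$$\xi_j=\sum_{i\in\text{block }j}\big(\bar s(Z_i,Y_i)-\theta_j\big).$$
Each block thus cancels the fluctuation of the previous one.

By Hoeffding's inequality, $\mathbb E[e^{c\xi_j^2/n_j}\mid\text{past}]\le2$ for $j\ge1$. Markov's inequality gives, w.h.p.,
$$\sum_{j=0}^k\xi_j^2/n_j\le A_0\log n,\tag{33}$$
where $A_0$ does not depend on $B$ or $A'$. Choose $B\ge3A_0/\theta_0^2$. Under (33) no clipping occurs, $\sum_jn_j\theta_j^2\le3A_0\log n$, and
$$\bar S=\xi_k-\xi_0=-\xi_0+O(\log n).$$
Hence $\mathbb E\mathbf R=\mathbb E[F+\bar S]=nC-\tau t_n\sqrt n+O(\log n)$, and w.h.p. $\mathbf R\le nC+O(n\epsilon)$. Under (33) we also have $\sum_jn_j|\theta_j|=O(n\epsilon)$. Azuma's inequality therefore gives, w.h.p.,
$$\operatorname{Var}(S\mid\underline Z,\underline Y)=n\tau^2+O(n\epsilon).\tag{34}$$

Let $\Lambda$ be the density of $(\underline Z,\underline Y)$ with respect to $(V_Z\pi^*)^{\otimes n}$. Under our policy, each factor of $\Lambda$ in block $j$ has conditional mean $1+c_1\theta_j^2$ for a constant $c_1$. So $\Lambda\exp(-c_1\sum_jn_j\theta_j^2)$ has mean at most one. Thus w.h.p. $\Lambda\le n^{A_1}$, with $A_1=1+3c_1A_0$.

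Let $\mathcal G$ be the event that this bound, (33) and (34) all hold. It depends only on $(\underline Z,\underline Y)$. Restricted to $\mathcal G$, the record has density at most $n^{A_1}e^{nK+S/\lambda}$ with respect to a regular record. Choose $A'$ so that $\bar S\le-\tau t_n\sqrt n-\lambda(A_1+1)\log n$ on $\mathcal G$. Proposition 1(i) then gives, for every rule,
$$\mathbb Ea\le\Pr\big(\mathcal G,\ S-\bar S>\tau t_n\sqrt n\big)+O(1/n).$$
If $\tau=0$, then $S=\bar S$ almost surely and the first term vanishes. Otherwise, (25) and (34) bound it by
$$\bar\Phi(t_n)\big(1+O(\epsilon\log n)\big)=\bar\Phi(t_n)+O\big((\log n)/n\big).$$
In both cases, $\mathbb E\mathbf R-\mathbb E[a\mathbf R]\ge nC-\Gamma_n-O(\log n)$.

### I. Proof of Proposition 9

Write $C=C(0)$.

*Upper bound.* Extend $s_0$ by a large constant outside $\Omega$, so that $\bar r-\bar s\le\psi$ also holds for inadmissible actions. Let $S_j$ be the total score of player $j$, and let $S_{\rm av}$ be the average over all players. Choose $B$ so that, given $\underline X$, a regular player has $|S_j|>Bn\epsilon$ with probability at most $2n^{-2}$.

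If some player has $|S_j|>Bn\epsilon$, the monitor names such a player. Otherwise it names $j$ with probability
$$\frac1{M+1}+\frac{S_j-S_{\rm av}}{nC}.$$
These numbers sum to one, and they are nonnegative when $M+1\le C/(2B\epsilon)$. Regular scores have conditional mean zero. A cheater with score $S$ therefore escapes with probability
$$\frac M{M+1}\Big(1-\frac S{nC}\Big)\mathbb 1\{|S|\le Bn\epsilon\}+O(1/n).$$

Let $T=F-nC+(\mathbf R-S)-\mathbb E[\mathbf R-S\mid\underline Z,\underline Y]$. Under every policy, $\mathbb ET=0$, $\mathbb ET^2=O(n)$ and $\mathbf R\le nC+S+T$. When $|S|\le Bn\epsilon$,
$$\mathbf R\,(nC-S)\le(nC+S+T)(nC-S)\le(nC+T/2)^2.$$
The right side has mean $(nC)^2+O(n)$, which proves (20).

*Lower bounds.* Independent use of $\pi_0\in\Pi_0$ gives $\mathbb Ea=1/(M+1)$ and $\mathbb E|\mathbf R-nC|=O(\sqrt n)$. This is the first lower bound.

For the second, Proposition 1(ii) reduces the claim to $M=1$. Write $\mathbb E_{\pi_0}[R\mid X=x,U=u]=\rho_0(x)+\rho_1(x,u)$ with $\rho_1\in\mathcal L$. By the interior assumption, some letter policy within $O(1/n)$ of $\pi_0$ has $h_\pi=-\rho_1/(nC)$. The cheater uses it independently at all positions.

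Let $T_0$ and $T_1$ be the sums of $\rho_0$ and $\rho_1$ over a record. Let $\Psi$ be the density of the cheater's record with respect to a regular one, multiplied by the conditional mean of $\mathbf R$ given the record. Then
$$\Psi=\Big(1-\frac{T_1}{nC}+O\Big(\frac1n+\frac{T_1^2}{n^2}\Big)\Big)\big(T_0+T_1+O(1)\big)=T_0+O\Big(1+\frac{T_1^2+|T_1||T_0-nC|}n\Big).$$
For a regular record, $\mathbb ET_0=nC$ and $\mathbb E|\Psi-T_0|=O(1)$. Against any rule, the payoff is at least $\frac12\mathbb E\min\{\Psi,\Psi'\}$, where $\Psi$ and $\Psi'$ are evaluated on two regular records with the same $\underline X$. These records share $T_0$, so the payoff is at least $nC/2-O(1)$.

### J. Proof of Proposition 10

The scores $s_0$ and $s_1=(-1)^xs_0$ span $\mathcal L$, and both have norm $\sigma$. Complementing all bits preserves the law under the unique $\pi_0\in\Pi_0$, fixes $s_0$, and negates $s_1$. So the two scores are orthogonal for both $\|\cdot\|^2$ and $w_{\pi_0}$. Since $(1-2p_m)s_1=(q-\frac12)(-1)^x+\frac12(-1)^u$,
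$$(1-2p_m)^2w_{\pi_0}(s_1)=(1-2q)^2p_c(1-p_c)+p_m(1-p_m)\le q_c(1-q_c).$$
Hence $w_{\pi_0}(s)\le(\tau/\sigma)^2\|s\|^2$ on $\mathcal L$.

Fix $\alpha'\in(1/2,\alpha)$ and put $\mu=(\sqrt{2\alpha'}-\tau/\sigma)s_0/\sigma$. Then (16) holds for $\alpha'$ and $t=1$. Use the policy of Appendix G for regime (P), now with $m=0$ and $h_{\pi_n}=\epsilon\mu$. Its expected reward is $nC(0)+(\sigma\sqrt{2\alpha'}-\tau+o(1))n\epsilon$. The proof of (31) for $t=1$ gives
$$\Pr\big(\mathcal E,\ g>(\alpha'+\eta)\log n\big)=O(n^{-1/2}).$$

Take $2\eta<\alpha-\alpha'$, and condition on $\underline X$ of type $V_X+O(\epsilon)$. By (25) and (29), each regular player independently has $g>(\alpha'+\eta)\log n$ with probability at least $n^{-\alpha'-2\eta}$. W.h.p. at least one of them does. The hard rule therefore names the cheater with probability $O(n^{-1/2})$.

Letting $\alpha'\uparrow\alpha$ proves the first claim. The second follows from
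$$(\sigma\sqrt{2\alpha}-\tau)^2-(2\alpha-1)(\sigma^2-\tau^2)=(\sigma-\tau\sqrt{2\alpha})^2.$$
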